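\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Up}{\Upsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[1]{\|#1\|_{\cF}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\GS}{\Gamma^{\mathrm{S}}}
\newcommand{\wGS}{\widehat{\Gamma}^{\mathrm{S}}}
\newcommand{\wV}{\widehat{V}}
\newcommand{\wmu}{\widehat{\mu}}
\newcommand{\wth}{\widehat{\theta}}
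\newcommand{\wsi}{\widehat{\sigma}}

\begin{document}

\title{Sharp conditions for Fisher--consistency and optimal rates
in robust functional quadratic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A functional quadratic model can be fitted robustly by an $MM$--regression on the first $p$ robust principal scores and their products. We determine when this procedure recovers the parameters for an infinite--dimensional elliptical covariate with finite fourth moment. It is Fisher--consistent at every parameter if and only if the covariate is Gaussian or its eigenvalues satisfy $\sum_{j>p}\lambda_j^2=O(p\lambda_p^2)$. Its bias is then within a constant factor of the best approximation error, with no smoothness required of the eigenfunctions. Otherwise, the bias is unbounded for a generic quadratic operator. The fourth moment cannot be replaced by any lower one. These results correct and sharpen a result of Boente and Parada. We also derive rates for the estimators themselves, with centre, directions and residual scale all computed from one sample, which may contain a growing number of arbitrary outliers. Under polynomial eigenvalue decay and a sixth moment, the rate is minimax optimal for every degree of smoothness, without conditions on the eigenvalue spacings.
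\end{abstract}

\section{Introduction}\label{sec:intro}

Projection on a few principal directions is a standard way to regularize regression with a functional covariate. In the functional linear model it yields optimal rates, both for least squares \citep{HH} and for quantile regression \citep{Kato}. When linearity is too restrictive, one may turn to the quadratic model of \citet{YM}, for which \citet{HR} gave a significance test. Rates for regularized least squares in polynomial models were obtained by \citet{HP}, for bounded covariates and under source conditions. \citet{GS} proved matching upper and lower bounds of that type for functional responses.

Least squares procedures are sensitive to atypical responses and curves. For linear and partially linear models, rates are known for robust estimators based on reproducing kernels or splines; see \citet{SL}, \citet{BSV} and \citet{KV23}. Less is known when the basis consists of estimated robust principal directions. \citet{KV19} studied the linear model for finite--dimensional processes. The recent theory of \citet{MBS} for a spatial model keeps the number of directions fixed and excludes truncation bias.

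For the quadratic model, \citet{BP} combined robust principal directions with the $MM$--estimators of \citet{Yohai}; a related method for functional responses is given by \citet{BSM}. The main theoretical statement of \citet{BP} is their Proposition 3.3. It asserts that the population version of the procedure converges to the true parameter as the number $p$ of directions grows. The covariate is required to have a second moment and differentiable eigenfunctions, and to satisfy an identifiability condition. No rate is given, and the asymptotic behaviour of the estimators is not studied.

We show that this statement does not hold in the generality claimed, even for elliptical processes with moments of all orders. Our main result, Theorem \ref{thm:main}, replaces it by a necessary and sufficient condition within the class of elliptical processes with finite fourth moment. The condition concerns the eigenvalues rather than the eigenfunctions, and when it holds we obtain the exact order of the bias. We show that the fourth moment is needed, and we extend the characterization to scale mixtures of processes with independent scores. A vanishing ridge penalty restores the conclusion of \citet{BP} with no moment or smoothness conditions at all. Finally, we prove that their estimators, computed with spherical principal directions, are consistent and attain the minimax rate.

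Section \ref{sec:model} recalls the model and the estimators. Section \ref{sec:fisher} deals with Fisher--consistency and Section \ref{sec:rates} with rates of convergence. Section \ref{sec:final} contains some closing comments. The proofs are in the Appendix.

\section{Model and estimators}\label{sec:model}

Let $\cH=L^2(0,1)$, and let $\cF$ be the space of self--adjoint Hilbert--Schmidt operators on $\cH$. For any operator, $\hs{\cdot}$ is the Hilbert--Schmidt norm and $\|\cdot\|$ is the operator norm. The parameter space is $\Theta=\R\times\cH\times\cF$, with $\|\theta\|^2=a^2+\|\beta\|^2+\hs{\Up}^2$ for $\theta=(a,\beta,\Up)$. Given a covariate $X\in\cH$ with centre $\mu$, put
\[
g_\theta(x)=a+\ip{\beta}{x-\mu}+\ip{x-\mu}{\Up(x-\mu)} .
\]
The centred functional quadratic model is
\begin{equation}\label{eq:model}
y=g_{\theta_0}(X)+\sigma_0\,\epsilon ,\qquad \theta_0=(\alpha_0,\beta_0,\Up_0),
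\end{equation}
where $\sigma_0>0$ and $\epsilon$ is independent of $X$.

Let $\Gamma$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and orthonormal eigenfunctions $\phi_j$. We write $\cH_p$ for the span of $\phi_1,\dots,\phi_p$ and $\Pi_p$ for the orthogonal projection on it. A finite--dimensional subspace $V$, with orthogonal projection $\Pi$, defines the set of candidates
\[
\cC_V=\{(a,\beta,\Up)\in\Theta:\ \beta=\Pi\beta,\ \Up=\Pi\Up\Pi\}
\]
and the approximation error $\delta_V=\dist(\theta_0,\cC_V)$. For $V=\cH_p$ we write $\cC_p$ and $\delta_p$. When the $\phi_j$ form a basis, $\delta_p\to0$ for every $\theta_0$.

\subsection{The principal direction estimators}

Given data $(y_i,X_i)$, $1\le i\le n$, let $\wmu$ be a spatial median, that is, a minimizer of $\sum_i\|X_i-\nu\|$ over $\nu\in\cH$. The sample sign operator and its population version are
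\[
\wGS=\frac1n\sum_{i=1}^n\frac{(X_i-\wmu)\otimes(X_i-\wmu)}{\|X_i-\wmu\|^2},
\qquad
\GS=\E\,\frac{(X-\mu)\otimes(X-\mu)}{\|X-\mu\|^2},
\]
with $0/0=0$. The eigenfunctions of $\wGS$ are the spherical principal directions of \citet{Loc}; see also \citet{Ger} and \citet{BRS}. We denote by $\wV$ the span of those associated with the $p$ largest eigenvalues.

\subsection{The estimators of $\beta_0$ and $\Up_0$}

The following construction is that of \citet{BP}. For $\theta\in\cC_{\wV}$, define the residuals
\[
e_i(\theta)=y_i-a-\ip{\beta}{X_i-\wmu}-\ip{X_i-\wmu}{\Up(X_i-\wmu)} .
\]
Take two bounded loss functions $\rho_0$ and $\rho_1$, and let $b=\E\rho_0(\epsilon)$. The residual $S$--scale is
\[
\wsi=\inf_{\theta\in\cC_{\wV}}\ \inf\Big\{\sigma>0:\ \frac{1}{n-p(p+3)/2}\sum_{i=1}^n\rho_0\big(e_i(\theta)/\sigma\big)\le b\Big\}.
\]
The $MM$--estimator $\wth=(\widehat\alpha,\widehat\beta,\widehat\Up)$ is any minimizer of $\sum_i\rho_1(e_i(\theta)/\wsi)$ over $\cC_{\wV}$.

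\section{Fisher--consistency}\label{sec:fisher}

Put $L(\theta,\sigma)=\E\rho_1((y-g_\theta(X))/\sigma)$, and let $\theta_p=(\alpha_p,\beta_p,\Up_p)$ be any minimizer of $L(\cdot,\sigma_0)$ over $\cC_p$. This is the functional studied by \citet{BP} under their assumption that the location and direction functionals return $\mu$ and the $\phi_j$. It is \emph{Fisher--consistent} at $\theta_0$ if $\|\theta_p-\theta_0\|\to0$. We use the following assumptions.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} Each loss function $\rho$ is even, vanishes at $0$ and has a Lipschitz derivative $\psi$. For some $c_\rho>0$, $\psi>0$ on $(0,c_\rho)$ and $\rho=1$ on $[c_\rho,\infty)$.
\item\label{A2} The error $\epsilon$ has a symmetric density, which does not increase on $(0,\infty)$ and decreases strictly on some interval $(0,t)$.
\item\label{A3} $X=\mu+SZ$, where $Z$ is centred Gaussian with injective covariance operator $\Gamma$, and $S>0$ is a random variable independent of $Z$ with $\E S^2=1$.
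\item\label{A4} $\E\|X\|^4<\infty$.
\end{enumerate}

\begin{remark}
Assumption \ref{A1} is stronger than the condition on the loss in \citet{BP}, but holds for the bisquare function that they use. Assumption \ref{A2} is their condition on the errors and involves no moments. Elliptical processes of infinite rank are scale mixtures of Gaussian processes \citep{BST}. Hence \ref{A3} describes all square integrable elliptical processes with $\ker\Gamma=\{0\}$ and no atom at $\mu$. For them the spatial median is $\mu$, and $\GS$ has the eigenfunctions of $\Gamma$ in the same order; see \eqref{eq:G} below. Under \ref{A3}, $X$ is Gaussian exactly when $S$ is constant, and $\E\|X\|^q<\infty$ exactly when $\E S^q<\infty$, for $q>0$.
\end{remark}

\subsection{Fisher--consistency for elliptical processes}

The answer depends on the sequence
\[
\kappa_p=\Big(1+\frac{1}{p\lambda_p^2}\sum_{j>p}\lambda_j^2\Big)^{1/2}.
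\]
Put $\kappa_p^*=1$ if $S$ is constant, and $\kappa_p^*=\kappa_p$ otherwise.

\begin{theorem}\label{thm:main}
Assume \ref{A1} to \ref{A4}.
\begin{enumerate}[label=(\alph*)]
\item There are $c,C>0$, depending neither on $p$ nor on $\theta_0$, such that
\[
\delta_p\le\|\theta_p-\theta_0\|\le C\,\kappa_p^*\,\delta_p
\qquad\text{whenever }\lambda_p\delta_p^2\le c .
\]
\item If $\sup_p\kappa_p^*=\infty$, there is a dense $G_\delta$ subset of $\cF$ such that
\[
\limsup_{p\to\infty}\hs{\Up_p-\Up_0}=\infty
\]
for every $\Up_0$ in that set, all $\alpha_0$ and $\beta_0$, and every choice of the minimizers.
\end{enumerate}
Thus the functional is Fisher--consistent at every $\theta_0\in\Theta$ if and only if $X$ is Gaussian or
\begin{equation}\label{eq:cond}
\sum_{j>p}\lambda_j^2=O(p\,\lambda_p^2).
\end{equation}
\end{theorem}

Condition \eqref{eq:cond} holds when $\lambda_j\asymp j^{-\gamma}$ with $\gamma>1$, and when $\lambda_j\asymp e^{-\gamma j}$ with $\gamma>0$. In these cases, and for every Gaussian process satisfying \ref{A3}, the bias has the smallest order that an element of $\cC_p$ can have.

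\begin{remark}
The truncation omits a term of size up to $\lambda_p^{1/2}\delta_p$, whereas the smallest retained regressor, the square of the $p$th score, has size $\lambda_p$. A direct comparison of losses therefore bounds the bias only by $\lambda_p^{-1/2}\delta_p$, which need not tend to zero. We gain the missing factor because the largest omitted terms are conditionally symmetric and unimodal given $S$ and the retained scores. By the inequality of \citet{And}, such terms do not move the minimizer. What remains is essentially a multiple of $S^2$. The intercept absorbs it if $X$ is Gaussian. Otherwise, the fit imitates $S^2$ by averaging the squared standardized scores, and the operator needed to do so can have norm of order $\kappa_p\delta_p$.
\end{remark}

\begin{remark}\label{rem:counter}
Let $\lambda_1=2$ and $\lambda_j=(1+1/j)/(k!)^2$ for $(k-1)!<j\le k!$, $k\ge2$. This sequence is summable and strictly decreasing. At $p=(k-1)!+1$ we have $\kappa_p^2\ge(k!-p)/(4p)\to\infty$. Take the cosine basis as eigenfunctions, a variable $S$ with two values, normal errors and the bisquare loss. Then $\Prob(g_\theta(X)=0)=0$ for all $\theta\ne0$, and every hypothesis of Proposition 3.3 in \citet{BP} holds. By Theorem \ref{thm:main}(b), its conclusion fails.

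The gap in that proof is a compactness step. A small--ball bound, valid near each non--zero point of a Sobolev ball, is made uniform by a finite cover in the $L^2$ topology. But no such bound holds near the origin, which is an $L^2$ limit of points of Sobolev norm one.
\end{remark}

\begin{remark}\label{rem:subseq}
For every spectrum, $\kappa_p^2<3$ for infinitely many $p$. Indeed, let $t_p=\sum_{j>p}\lambda_j^2$, so that $t_p\le\lambda_p\tr\Gamma=O(1/p)$. If $\kappa_p^2\ge3$ for all large $p$, then $t_{p-1}\le t_p(1+1/(2p))$ and hence $t_p\ge cp^{-1/2}$, a contradiction. So, under \ref{A1} to \ref{A4}, Fisher--consistency always holds along a sequence of dimensions that depends only on $\Gamma$.
\end{remark}

The next result shows that no moment of order less than four can replace \ref{A4}, even for eigenvalues such as $\lambda_j=j^{-2}$.

\begin{theorem}\label{thm:moment}
Assume \ref{A1} and \ref{A2}. Let $\Gamma$ be an injective covariance operator such that $\limsup_j\lambda_{j+1}/\lambda_j>0$. There exist $X$ satisfying \ref{A3}, with $\E\|X\|^q<\infty$ for all $0<q<4$, and $\theta_0\in\Theta$ such that $\limsup_p\hs{\Up_p-\Up_0}=\infty$ for every choice of the minimizers.
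\end{theorem}

\subsection{Fisher--consistency for other processes}

With a sixth moment, the characterization extends to scores that need be neither normal nor symmetric. The extra condition on the loss again holds for the bisquare function.

\begin{proposition}\label{prop:iid}
Assume \ref{A1} and \ref{A2}, and that $\rho_1''$ exists and is Lipschitz. Let
\[
X=\mu+S\sum_{j\ge1}\lambda_j^{1/2}z_j\phi_j ,
\]
where $\{\phi_j\}$ is an orthonormal basis and all $\lambda_j>0$. Suppose that the $z_j$ are i.i.d.\ with mean $0$, variance $1$, finite sixth moment and at least three support points. Suppose that $S>0$ is independent of them, with $\E S^2=1$ and $\E S^6<\infty$. Then (a) and (b) of Theorem \ref{thm:main} hold, with the condition in (a) replaced by $\delta_p\le c$.
\end{proposition}

For an arbitrary process, a vanishing penalty is enough. The proof is the classical convergence argument for Tikhonov regularization \citep{EKN}.

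\begin{proposition}\label{prop:pen}
Assume \ref{A2}. Let $\rho_1$ be even and continuous, with $\rho_1(0)=0$ and $\sup\rho_1=1$, non--decreasing on $[0,\infty)$ and strictly increasing there while $\rho_1<1$. Let $\{\phi_j\}$ be any orthonormal basis, and let $X$ be any random element of $\cH$ with $\Prob(g_\theta(X)=0)<1$ for all $\theta\ne0$. Put $R(u)=\E\rho_1(\epsilon+u/\sigma_0)$ and
\[
d_p=\E R\big((1+\|X-\mu\|)\,\|(I-\Pi_p)(X-\mu)\|\big)-R(0).
\]
Then $d_p\to0$. If $0<\vartheta_p\to0$ and $d_p/\vartheta_p\to0$, the minimizers of $L(\theta,\sigma_0)+\vartheta_p\|\theta\|^2$ over $\cC_p$ converge to $\theta_0$, for every $\theta_0\in\Theta$.
\end{proposition}

\section{Rates of convergence}\label{sec:rates}

We now study $\wth$, allowing for outliers. An i.i.d.\ sample of size $n$ is drawn from \eqref{eq:model}. At most $m_n$ of its pairs are then replaced by arbitrary elements of $\R\times\cH$, in a way that may depend on the whole sample. All of $\wmu$, $\wV$, $\wsi$ and $\wth$ are computed from the modified data. For a deterministic sequence $p=p_n\to\infty$, define
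\[
N_p=\sum_{j\ge1}\min\Big(1,\frac{\lambda_j}{\lambda_p}\Big),\qquad
r_n=\Big(\frac{N_p^2+m_n}{n}\Big)^{1/2},\qquad
k(p)=\#\Big\{j:\lambda_j\ge\lambda_{p+1}+\frac{\lambda_p}{p}\Big\}.
\]
Here $N_p\ge p$ is an effective dimension, and $k(p)\le p$ counts the eigenvalues that are separated from the discarded ones. Note that $k(p)\to\infty$ for every spectrum.

\begin{theorem}\label{thm:rate}
Assume \ref{A1} to \ref{A4} and $\E S^{-1}<\infty$. Suppose that $\kappa^*_{p_n}$ is bounded and that $r_n=o(\lambda_{p_n})$. Then $\wsi\to\sigma_0$ in probability, $\wth$ exists with probability tending to one, and
\begin{enumerate}[label=(\alph*)]
\item $\|\wth-\theta_0\|=O_\Prob\big(\delta_{k(p)}+r_n\lambda_p^{-3/2}\big)$;
\item if $\E\|X\|^6<\infty$, then $\|\wth-\theta_0\|=O_\Prob\big(\delta_{k(p)}+r_n\lambda_p^{-1}\big)$.
\end{enumerate}
These statements hold uniformly over bounded sets of $\theta_0$ and over the replacement mechanisms.
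\end{theorem}

In particular, under the distributional assumptions of (a) and for any $m_n=o(n)$, the estimators are consistent at every $\theta_0$ when $p_n$ grows slowly enough and keeps $\kappa^*_{p_n}$ bounded. By Remark \ref{rem:subseq}, such a sequence always exists.

To assess the bound in (b), fix $s,M>0$ and let $\Theta_s(M)$ be the set of $\theta_0$ with $\|\theta_0\|\le M$ and $\delta_k\le Mk^{-s}$ for all $k\ge1$.

\begin{theorem}\label{thm:minimax}
Assume \ref{A1} to \ref{A3}, $\E(S^6+S^{-1})<\infty$ and $\lambda_j\asymp j^{-\gamma}$ with $\gamma>1$.
\begin{enumerate}[label=(\alph*)]
\item If $p_n\asymp n^{1/(2s+2\gamma+2)}$ and $m_n=O(n^{1/(s+\gamma+1)})$, then, uniformly over $\Theta_s(M)$,
\[
\|\wth-\theta_0\|=O_\Prob\big(n^{-s/(2s+2\gamma+2)}\big).
\]
\item If $\epsilon$ is standard normal and $m_n=0$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\Up}\ \sup_{\theta_0\in\Theta_s(M)}
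\Prob\big(\hs{\widetilde\Up-\Up_0}\ge c\,n^{-s/(2s+2\gamma+2)}\big)>0 .
\]
The infimum is over all estimators, including those that know $\sigma_0$ and the law of $X$.
\end{enumerate}
\end{theorem}

\begin{remark}
The optimality results for principal component estimators in \citet{HH} and \citet{Kato} require a lower bound on the spacings $\lambda_j-\lambda_{j+1}$, and enough smoothness relative to $\gamma$. Theorem \ref{thm:minimax} allows repeated eigenvalues and every $s>0$.
\end{remark}

\section{Final comments}\label{sec:final}

For elliptical covariates with four moments, Fisher--consistency of robust quadratic regression on principal scores is decided by normality and by condition \eqref{eq:cond}. Smoothness of the eigenfunctions plays no role. Under the conditions of Theorem \ref{thm:minimax}, neither the bounded loss nor the estimation of the centre, the directions and the scale slows down the rate.

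Some questions remain open. The fourth moment is sharp for the functional, but we do not know whether the sixth moment is needed in Theorem \ref{thm:rate}(b). We do not claim that the dependence on $m_n$ is optimal when $m_n$ is much larger than $N_p^2$. Our results concern global minimizers and deterministic dimensions, so data--driven choices of $p$ are not covered.

\section{Appendix}

By translation equivariance we take $\mu=0$. We write $g_\theta$ for $g_\theta(X)$ and $\|\cdot\|_q$ for the norm of $L^q(\Prob)$. The positive constants $c$ and $C$ may change from line to line and never depend on $n$, $p$, $V$ or $\theta_0$. We put $\Sigma=[\sigma_0/2,2\sigma_0]$ and
\[
R_\sigma(u)=\E\rho\big((\sigma_0\epsilon+u)/\sigma\big),
\qquad\text{so that}\qquad L(\theta,\sigma)=\E R_\sigma(g_{\theta_0}-g_\theta).
\]
Here $\rho=\rho_1$ unless stated otherwise. The lemmas assume \ref{A1} to \ref{A4}. We use three known facts.

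\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For non--zero polynomials $f$ of degree at most two in a Gaussian vector, the norms $\|f\|_1$, $\|f\|_2$ and $\|f\|_3$ are equivalent \citep{Jan}, and $\Prob(|f|\le t\|f\|_2)\le Ct^{1/2}$ \citep{CW}. The constants are universal, so these bounds pass to $L^2$ limits.
\item\label{F2} Esseen's inequality: for every random variable $Y$ and $t>0$, we have $\sup_x\Prob(|Y-x|\le t)\le C_t\int_{-1}^1|\E e^{iuY}|\,du$ \citep[Chapter 1]{Pet}.
\item\label{F3} The vector contraction inequality of \citet{Mau}: let $f_i:\mathcal T\to\R$ and $\varphi_i:\mathcal T\to\R^d$ be defined on a countable set, with $|f_i(t)-f_i(t')|\le\|\varphi_i(t)-\varphi_i(t')\|$. Then, for independent random signs,
\[
\E\sup_t\sum_i\varsigma_if_i(t)\le\sqrt2\,\E\sup_t\sum_{i,l}\varsigma_{il}\,\varphi_i(t)_l .
\]
\end{enumerate}

Under \ref{A1} and \ref{A3}, a minimizer $\theta_p$ always exists. Indeed, $g_\theta\ne0$ almost surely for each $\theta\neq0$. By compactness of the unit sphere of $\cC_p$ and bounded convergence, $L(\theta,\sigma_0)\to1$ as $\|\theta\|\to\infty$ in $\cC_p$. Moreover, $L$ is continuous and is less than $1$ at a suitable constant fit.

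\subsection{Preliminary results}

\begin{lemma}\label{lem:norms}
Let $\theta=(a,\beta,\Up)\in\Theta$ and $A=\Gamma^{1/2}\Up\Gamma^{1/2}$.
\begin{enumerate}[label=(\alph*)]
\item $|a+\tr A|+\|\Gamma^{1/2}\beta\|+\hs A\le C\|g_\theta\|_2$. If $S$ is not constant, also $|a|+|\tr A|\le C\|g_\theta\|_2$.
\item $\Prob(|g_\theta|\ge c_1\|g_\theta\|_2)\ge c_1$ for a constant $c_1>0$. If $\E S^6<\infty$, then $\|g_\theta\|_3\le C\|g_\theta\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The moments of Gaussian linear and quadratic forms give
\begin{equation}\label{eq:second}
\E(g_\theta^2\mid S)=(a+S^2\tr A)^2+S^2\|\Gamma^{1/2}\beta\|^2+2S^4\hs A^2 .
\end{equation}
Since $\E(a+S^2t)^2=(a+t)^2+t^2\operatorname{Var}(S^2)$, (a) follows. Let $q\in\{1,2,3\}$ with $\E S^{2q}<\infty$. Applying \ref{F1} conditionally on $S$, we get
\[
\|g_\theta\|_q\asymp\|a+S^2\tr A\|_q+\|\Gamma^{1/2}\beta\|+\hs A .
\]
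All norms on the span of $1$ and $S^2$ are equivalent, so $\|g_\theta\|_q\asymp\|g_\theta\|_2$. The probability bound follows from the case $q=1$ and the Paley--Zygmund inequality.
\end{proof}

We treat $\cH_p$ and $\wV$ together. Let $V$ have dimension $p$ and orthogonal projection $\Pi$. Let $\Gamma_V^{-1}$ be the inverse of $\Pi\Gamma\Pi$ on $V$, extended by zero on $V^\perp$. Then $T=\Gamma_V^{-1}\Gamma$ is the projection on $V$ that is orthogonal for the form $\ip{u}{\Gamma v}$. Fix $c_0\in(0,1]$, to be specified in Lemma \ref{lem:pca}. We call $V$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\ip{u}{\Gamma u}\ge c_0\lambda_p\|u\|^2\ \text{ on }V,\qquad
\ip{u}{\Gamma u}\le c_0^{-1}\lambda_p\|u\|^2\ \text{ on }V^\perp,\qquad \|T\|\le2 .
\end{equation}
The space $\cH_p$ is admissible, with $T=\Pi_p$.

Put $Z'=T^*Z$, which is a function of $\Pi Z$, and $Z''=Z-Z'$. Since $(I-T^*)\Gamma\Pi=0$, the Gaussian elements $Z''$ and $\Pi Z$ are independent. The covariance operator of $Z''$ is $\Gamma''=(I-T)^*\Gamma(I-T)$. Let $\tau=\tr(\Gamma''\Up_0)$ and $\theta_T=(\alpha_0,T\beta_0,T\Up_0T^*)$. We compare the minimizers with the point $\theta_V\in\cC_V$ defined by
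\[
\theta_V=\begin{cases}
\theta_T+(\tau,0,0)&\text{if $S$ is constant},\\
\theta_T+(0,0,\tau p^{-1}\Gamma_V^{-1})&\text{otherwise}.
\end{cases}
\]
Finally, let $D=\Gamma+\lambda_pI$ and
\[
\tn\theta^2=\|g_\theta\|_2^2+\|D^{1/2}\beta\|^2+\hs{D^{1/2}\Up D^{1/2}}^2 .
\]

\begin{lemma}\label{lem:dec}
Let $V$ be admissible.
\begin{enumerate}[label=(\alph*)]
\item For $\theta\in\cC_V$, $\lambda_p\|\theta\|+\tn\theta\le C\|g_\theta\|_2$.
\item We have $g_{\theta_0}-g_{\theta_V}=W+U$, where $W$ is centred normal given $(S,\Pi Z)$, and
\[
\|W\|_2+\|U\|_2\le C\lambda_p^{1/2}\delta_V,\qquad
\|U\|_2\le C\big(\lambda_p\delta_V+|\tau|p^{-1/2}\big),\qquad
\|U\|_2\le C\kappa_p^*\lambda_p\delta_V .
\]
\item $\|\theta_V-\theta_0\|\le C\kappa_p^*\delta_V$ and $\tn{\theta_V-\theta_0}\le C\lambda_p^{1/2}\delta_V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $u\in V$, \eqref{eq:adm} gives $\lambda_p^{1/2}\|u\|\le\|D^{1/2}u\|\le C\|\Gamma^{1/2}u\|$. The same inequalities hold in Hilbert--Schmidt norm for operators with range in $V$. Applying them on each side of $\Up$, we obtain $\lambda_p\hs\Up\le\hs{D^{1/2}\Up D^{1/2}}\le C\hs A$. Also $|a|\le|a+\tr A|+\hs\Gamma\hs\Up$. Now use Lemma \ref{lem:norms}(a).

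(b) Since $\ip{u}{\Gamma''u}=\min_{v\in V}\ip{u-v}{\Gamma(u-v)}$, we have
\begin{equation}\label{eq:schur}
\Gamma''\le\Gamma,\qquad \Gamma''\le c_0^{-1}\lambda_p(I-\Pi).
\end{equation}
So the $j$th eigenvalue of $\Gamma''$ is at most $c_0^{-1}\min(\lambda_j,\lambda_p)$. Note that
\begin{equation}\label{eq:kappa}
p\,\kappa_p^2\lambda_p^2=\sum_j\min(\lambda_j,\lambda_p)^2\le\lambda_p\tr\Gamma .
\end{equation}
Both $\|(I-\Pi)\beta_0\|$ and $\hs{(I-\Pi)\Up_0}$ are at most $\delta_V$, and $\Gamma''$ vanishes on $V$. Hence
\begin{equation}\label{eq:tau}
|\tau|\le\hs{\Gamma''}\,\delta_V\le Cp^{1/2}\kappa_p\lambda_p\delta_V,\qquad
\hs{(\Gamma'')^{1/2}\Up_0(\Gamma'')^{1/2}}\le C\lambda_p\delta_V .
\end{equation}
As $g_{\theta_T}(X)=g_{\theta_0}(SZ')$, the decomposition holds with
\[
W=S\ip{Z''}{\beta_0+2S\Up_0Z'},\qquad
U=S^2\big(\ip{Z''}{\Up_0Z''}-\tau\big)-S^2\tau\big(p^{-1}\ip{Z}{\Gamma_V^{-1}Z}-1\big),
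\]
where the last term is absent if $S$ is constant. Given $(S,\Pi Z)$, the variable $W$ is centred normal. By \eqref{eq:schur}, its conditional variance is at most $C\lambda_pS^2\|(I-\Pi)(\beta_0+2S\Up_0Z')\|^2$. The expectation of this bound is at most $C\lambda_p\delta_V^2$, because the covariance of $Z'$ is at most $\Gamma$.

Since $\ip{Z}{\Gamma_V^{-1}Z}$ is $\chi^2_p$, the two terms of $U$ have $L^2$ norms at most $C\lambda_p\delta_V$ and $C|\tau|p^{-1/2}$. The stated bounds follow from \eqref{eq:kappa} and \eqref{eq:tau}.

(c) The linear map $\theta_0\mapsto\theta_T$ fixes $\cC_V$ and has norm at most $4$, so $\|\theta_T-\theta_0\|\le5\delta_V$. If $S$ is constant, $\|\theta_V-\theta_T\|=|\tau|\le C\delta_V$. Otherwise, $\|\theta_V-\theta_T\|\le C|\tau|p^{-1/2}\lambda_p^{-1}\le C\kappa_p\delta_V$. This proves the first bound.

For the second, (b) controls $\|g_{\theta_0}-g_{\theta_V}\|_2$. From \eqref{eq:schur} and $I-T=(I-T)(I-\Pi)$ we get
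\[
\|D^{1/2}(I-T)u\|\le C\lambda_p^{1/2}\|(I-\Pi)u\| .
\]
This bounds the contributions of $(I-T)\beta_0$ and of $\Up_0-T\Up_0T^*=(I-T)\Up_0+T\Up_0(I-T)^*$ by $C\lambda_p^{1/2}\delta_V$. Finally, $\hs{\Gamma^{1/2}\Gamma_V^{-1}\Gamma^{1/2}}=p^{1/2}$. As in (a), the contribution of $\tau p^{-1}\Gamma_V^{-1}$ is therefore at most $C|\tau|p^{-1/2}\le C\lambda_p^{1/2}\delta_V$.
\end{proof}

The next lemma is the key step. Its lower bound involves $U$ but not the larger term $W$.

\begin{lemma}\label{lem:curv}
The function $R_\sigma$ is even and non--decreasing on $[0,\infty)$. There are $c,C>0$ such that, if $V$ is admissible and $\lambda_p\delta_V^2\le c$, then for all $\theta\in\cC_V$ and $\sigma\in\Sigma$,
\[
L(\theta,\sigma)-L(\theta_V,\sigma)\ge c\,r^2-C\|U\|_2\,r,
\qquad\text{where } r=\min(1,\|g_\theta-g_{\theta_V}\|_2).
\]
\end{lemma}

\begin{proof}
For $v\ge0$, let $f_v$ be the density of $\sigma_0\epsilon+vN$, with $N$ standard normal and independent of $\epsilon$. It is symmetric and unimodal, as a convolution of symmetric unimodal laws. The function $R_{\sigma,v}(u)=\E R_\sigma(u+vN)$ is even, and
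\[
R_{\sigma,v}'(u)=\frac1\sigma\int_0^\infty\psi(t/\sigma)\,\{f_v(t-u)-f_v(t+u)\}\,dt .
\]
For $u\ge0$ the integrand is non--negative. The case $v=0$ is the first assertion.

Choose $t_0>0$ such that $6t_0<c_\rho\sigma_0/2$ and $f_0$ decreases strictly on $(0,6t_0]$. Then $\psi(t/\sigma)\ge c$ on $[t_0,6t_0]\times\Sigma$. For $0\le u\le t_0$, it follows that
\begin{align*}
R_{\sigma,v}'(u)&\ge c\Big(\int_{t_0-u}^{t_0+u}f_v-\int_{6t_0-u}^{6t_0+u}f_v\Big)
\ge2cu\,\{f_v(2t_0)-f_v(5t_0)\}\\
&\ge\frac{2cu}{t_0}\Big(\int_{2t_0}^{3t_0}f_v-\int_{4t_0}^{5t_0}f_v\Big).
\end{align*}
The last difference has a positive limit as $v\to0$. So there is $v_0>0$ such that, for all $u\in\R$, $v\ge0$ and $\sigma\in\Sigma$,
\begin{equation}\label{eq:anderson}
R_{\sigma,v}(u)-R_{\sigma,v}(0)\ge c\min(u^2,1)\,\mathbf 1_{\{v\le v_0\}} .
\end{equation}

Let $h=g_\theta-g_{\theta_V}$, which is a function of $(S,\Pi Z)$, and let $v^2$ now be the conditional variance of $W$. If $\lambda_p\delta_V^2$ is small enough, $\Prob(v>v_0)\le\|W\|_2^2/v_0^2\le c_1/2$. Conditioning on $(S,\Pi Z)$ and using \eqref{eq:anderson} and Lemma \ref{lem:norms}(b), we get
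\begin{equation}\label{eq:gain}
\E\{R_\sigma(W-h)-R_\sigma(W)\}\ge c\,\E\big\{\min(h^2,1)\mathbf 1_{\{v\le v_0\}}\big\}\ge c\,r^2 .
\end{equation}
Since $R_\sigma'$ is bounded and Lipschitz,
\begin{equation}\label{eq:mixed}
|R_\sigma(W+U-h)-R_\sigma(W+U)-R_\sigma(W-h)+R_\sigma(W)|\le C|U|\min(|h|,1).
\end{equation}
The right side has expectation at most $C\|U\|_2\,r$. The lemma follows, because $L(\theta,\sigma)-L(\theta_V,\sigma)=\E\{R_\sigma(W+U-h)-R_\sigma(W+U)\}$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:fisher}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The lower bound holds because $\theta_p\in\cC_p$. Take $V=\cH_p$ and $\theta=\theta_p$ in Lemma \ref{lem:curv}. By minimality, $r\le C\|U\|_2$, and this is less than $1$ when $\lambda_p\delta_p^2$ is small. Thus
\begin{equation}\label{eq:close}
\|g_{\theta_p}-g_{\theta_V}\|_2\le C\|U\|_2 .
\end{equation}
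Lemma \ref{lem:dec} then gives $\|\theta_p-\theta_0\|\le C\|U\|_2/\lambda_p+\|\theta_V-\theta_0\|\le C\kappa_p^*\delta_p$.

(b) Here $S$ is not constant. For $V=\cH_p$ we have $\tau=\tau_p(\Up_0)=\sum_{j>p}\lambda_j\ip{\phi_j}{\Up_0\phi_j}$. Put
\[
\Lambda=\Up_p-\Pi_p\Up_0\Pi_p,\qquad B=\Gamma^{1/2}\Lambda\Gamma^{1/2}-\tau p^{-1}\Pi_p .
\]
Then $B$ is the operator $A$ of Lemma \ref{lem:norms} for $\theta_p-\theta_V$. By that lemma, \eqref{eq:close} and Lemma \ref{lem:dec}(b), for all large $p$,
\[
|\tr B|+\hs B\le C_1\big(\lambda_p\delta_p+|\tau|p^{-1/2}\big).
\]
Fix an integer $J$ with $J^{-1}+C_1J^{-1/2}\le1/2$; it does not depend on $\theta_0$. For $p=Jm$ with $m$ large,
\begin{align*}
p^{1/2}\lambda_m\hs\Lambda
&\ge\Big|\sum_{m<j\le p}\lambda_j\ip{\phi_j}{\Lambda\phi_j}\Big|
=\Big|\tau(1-J^{-1})+\tr B-\sum_{j\le m}\ip{\phi_j}{B\phi_j}\Big|\\
&\ge|\tau|(1-J^{-1})-m^{1/2}\big(|\tr B|+\hs B\big)
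\ge\frac{|\tau|}2-C_1m^{1/2}\lambda_p\delta_p .
\end{align*}
Since $\hs{\Up_p-\Up_0}\ge\hs\Lambda$, we obtain
\[
\hs{\Up_{Jm}-\Up_0}\ge\tfrac12|\ell_m(\Up_0)|-C_1\delta_{Jm},
\qquad\text{where }\ \ell_m=\frac{\tau_{Jm}}{(Jm)^{1/2}\lambda_m}.
\]
Each $\ell_m$ is a bounded linear functional on $\cF$, with
\[
\|\ell_m\|^2=\frac{1}{Jm\lambda_m^2}\sum_{j>Jm}\lambda_j^2\ge\frac{\kappa_m^2}{J}-1 .
\]
These norms are unbounded. By the Banach--Steinhaus theorem, $\sup_m|\ell_m(\Up_0)|=\infty$ on a dense $G_\delta$ subset of $\cF$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
We construct $S$ so that, at its rare large values, it pays to turn the omitted terms into a perfect square. We need not impose $\E S^2=1$, since rescaling $X$ multiplies $\Up_0$ and all the $\Up_p$ by one constant.

Let $Q=1-R_{\sigma_0}$, so that $\theta_p$ maximizes $\E Q(g_{\theta_0}-g_\theta)$. The function $Q$ is even and Lipschitz, with $0\le Q\le Q(0)\le 1$, $Q(0)>0$ and $Q(0)-Q(u)\le Cu^2$. Since $Q(u)\le\Prob(|\sigma_0\epsilon+u|\le c_\rho\sigma_0)$, \ref{F2} gives, for any random variable $Y$,
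\begin{equation}\label{eq:esseen}
\E Q(Y)\le C\int_{-1}^1|\E e^{iuY}|\,du .
\end{equation}

\emph{The construction.} There are infinitely many $p$ with $\lambda_{p+1}\ge c\lambda_p$. We choose $p_2,p_3,\dots$ recursively among them, with $p_{k+1}\ge p_k+2$. Put $s_1=\pi_1=1$ and, for $k\ge2$,
\[
s_k^2=k^6/\lambda_{p_k},\qquad \pi_k=k^9s_{k-1}^4\lambda_{p_k}^2=k^{21}s_{k-1}^4/s_k^4 .
\]
At step $k$, take $p_k$ so large that
\[
s_k\ge2s_{k-1},\qquad k^{21}s_{k-1}^4\le\log s_k,\qquad
\pi_k\le k^{-5}\pi_{k-1},\qquad s_{k-1}^2\lambda_{p_k}\le k^{-6}.
\]
Let $\Prob(S=s_k)=\pi_k$ for $k\ge2$, and put the remaining mass at $1$. Then $\E S^q\le1+\sum_ks_k^{q-4}\log s_k<\infty$ for $q<4$, and $\Prob(S>s_k)\le2\pi_kk^{-5}$.

Write $x_j=\ip{x}{\phi_j}$, and define $\theta_0=(0,0,\Up_0)$ by
\[
g_{\theta_0}=\sum_{k\ge2}q_k,\qquad q_k(x)=2k^{-1}x_{p_k}x_{p_k+1}+k^{-4}x_{p_k+1}^2 .
\]
The coefficients are square summable, so $\Up_0\in\cF$. Since $\|q_l(Z)\|_2\le C\lambda_{p_l}$, the tail $t_k=\sum_{l>k}q_l$ satisfies $s_k^2\|t_k(Z)\|_2\le Ck^{-5}$. In particular, $\|t_k(Z)\|_2\le C\lambda_{p_k}$.

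\emph{A good candidate.} Fix $k$ and $p=p_k$. Define $\theta^*\in\cC_p$ by $g_{\theta^*}(x)=\sum_{l<k}q_l(x)-k^2x_p^2$. Then
\[
g_{\theta_0}(x)-g_{\theta^*}(x)=(kx_p+k^{-2}x_{p+1})^2+t_k(x).
\]
Given $S=s_k$, the linear form being squared is centred normal with variance at most $2k^8$. The properties of $Q$ therefore give
\begin{align*}
\E\{Q(g_{\theta_0}-g_{\theta^*})\mid S\}&\ge ck^{-4}-Ck^{-5}&&\text{on }\{S=s_k\},\\
\E\{Q(g_{\theta_0}-g_{\theta^*})\mid S\}&\ge Q(0)-Cs_{k-1}^4k^4\lambda_p^2=Q(0)-C\pi_kk^{-5}&&\text{on }\{S<s_k\}.
\end{align*}

\emph{Candidates near $\Up_0$ are worse.} Let $\theta\in\cC_p$ satisfy $\hs{\Up-\Up_0}\le k$. Condition on $S=s_k$ and on all coordinates of $Z$ other than $p$ and $p+1$. Then $g_{\theta_0}-g_\theta$ is a quadratic polynomial in two independent standard normal variables. The eigenvalues $\nu_1,\nu_2$ of its quadratic part satisfy
\[
|\nu_1\nu_2|=s_k^4\lambda_p\lambda_{p+1}\,\big|k^{-4}\ip{\phi_p}{(\Up_0-\Up)\phi_p}-k^{-2}\big|\ge ck^{10}.
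\]
The modulus of its characteristic function is at most
\[
\prod_{l=1}^2(1+4u^2\nu_l^2)^{-1/4}\le(1+4u^2|\nu_1\nu_2|)^{-1/2}.
\]
By \eqref{eq:esseen}, $\E\{Q(g_{\theta_0}-g_\theta)\mid S=s_k\}\le Ck^{-5}\log k$. For the other values of $S$ we use $0\le Q\le Q(0)$. Adding the three cases,
\[
L(\theta,\sigma_0)-L(\theta^*,\sigma_0)\ge\pi_k\big(ck^{-4}-Ck^{-5}\log k\big)>0
\]
for large $k$. Hence $\hs{\Up_{p_k}-\Up_0}>k$ for all large $k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Let $Z=\sum_j\lambda_j^{1/2}z_j\phi_j$, and let $b_j$ and $A_{jl}$ be the coordinates of $\Gamma^{1/2}\beta$ and $A$. Then
\[
g_\theta=(a+S^2\tr A)+\sum_j\{Sb_jz_j+S^2A_{jj}(z_j^2-1)\}+2S^2\sum_{j<l}A_{jl}z_jz_l ,
\]
and the summands are orthogonal given $S$. The covariance matrix of $(z_1,z_1^2)$ is non--singular, because $z_1$ has at least three support points. So the two sides of \eqref{eq:second} agree up to constant factors.

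The inequalities of \citet{Whi} bound the $L^3$ norm of a centred linear or quadratic form in the $z_j$ by a constant times the $\ell^2$ norm of its coefficients. With H\"older's inequality, they show that the conditional $L^1$, $L^2$ and $L^3$ norms of $g_\theta$ are equivalent. Hence Lemma \ref{lem:norms} holds. For $V=\cH_p$, the elements $Z'=\Pi_pZ$ and $Z''$ are independent. So Lemma \ref{lem:dec} holds with the same proof, except that $W$ is only known to be centred given $(S,\Pi_pZ)$.

It remains to replace \eqref{eq:gain}. The function $R=R_{\sigma_0}$ has a Lipschitz second derivative, so
\[
|R(W-h)-R(W)-R(-h)+R(0)+R''(0)Wh|\le C|W||h|(|W|+|h|).
\]
We have $\E(Wh)=0$. Also $\E\{R(-h)-R(0)\}\ge cr^2$, by \eqref{eq:anderson} with $v=0$ and Lemma \ref{lem:norms}(b). Both $W$ and $h$ are of the form $g_\theta$, so their $L^3$ and $L^2$ norms are equivalent. If $\|h\|_2\le1$, we get
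\[
\E\{R(W-h)-R(W)\}\ge cr^2-C\|W\|_2^2\,r-C\|W\|_2\,r^2 .
\]
If $\|h\|_2>1$, the left side is at least $c-C\|W\|_2$, since $R$ is Lipschitz. Now $\|W\|_2^2\le C\lambda_p\delta_p^2$. So, for $\delta_p$ small, \eqref{eq:mixed} yields the bound of Lemma \ref{lem:curv} at $\sigma=\sigma_0$, with $\|U\|_2+\lambda_p\delta_p$ in place of $\|U\|_2$. This bound shows that $\theta_p$ exists, and the proof of Theorem \ref{thm:main} applies without further change.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pen}]
The function $R$ is bounded, continuous and even, so $d_p\to0$ by bounded convergence. By \ref{A2}, it is non--decreasing on $[0,\infty)$, since the sublevel sets of $\rho_1$ are symmetric intervals. Also $R(u)>R(0)$ for $u\ne0$ \citep[Lemma 3.1]{Yohai}. Hence $\theta_0$ is the only minimizer of $L(\cdot,\sigma_0)$ on $\Theta$.

Let $\theta_{0,p}$ be the orthogonal projection of $\theta_0$ on $\cC_p$. Then
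\[
|g_{\theta_0}(x)-g_{\theta_{0,p}}(x)|\le2\delta_p(1+\|x\|)\,\|(I-\Pi_p)x\| .
\]
Penalized minimizers $\widetilde\theta_p$ exist by coercivity. Once $\delta_p\le1/2$, comparison with $\theta_{0,p}$ gives
\[
L(\widetilde\theta_p,\sigma_0)-L(\theta_0,\sigma_0)+\vartheta_p\|\widetilde\theta_p\|^2\le d_p+\vartheta_p\|\theta_0\|^2 .
\]
Thus $\limsup_p\|\widetilde\theta_p\|\le\|\theta_0\|$ and $L(\widetilde\theta_p,\sigma_0)\to L(\theta_0,\sigma_0)$. For each $x$, the map $\theta\mapsto g_\theta(x)$ is linear and continuous, so $L(\cdot,\sigma_0)$ is weakly sequentially continuous. Every weak limit point of $\widetilde\theta_p$ therefore equals $\theta_0$. Weak convergence and the bound on the norms imply convergence in norm.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:rates}}

We work under the assumptions of Theorem \ref{thm:rate}. To obtain uniformity, we let $\theta_0$ and the replacements depend on $n$, with $\|\theta_0\|\le M$. From now on, $(y_i,X_i)$ is the sample before replacement, $P_n$ is its empirical measure and $P$ is the law of one observation. Norms and expected losses of data--dependent functions are computed with the function held fixed. Probabilities are outer probabilities where needed. Since $p\lambda_p\le\tr\Gamma$ and $N_p\ge p$, we have
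\begin{equation}\label{eq:small}
p\,r_n\to0,\qquad n^{-1/2}+m_n/n\le r_n/p+r_n^2=O(r_n/p)=o(\lambda_p/p).
\end{equation}

\begin{lemma}\label{lem:pca}
We have $\|\wmu\|=O_\Prob(r_n/p)$ and $\delta_{\wV}\le\delta_{k(p)}+O_\Prob(r_n/\lambda_p)$. For some $c_0$ depending only on $\Gamma$, the space $\wV$ is admissible with probability tending to one.
\end{lemma}

\begin{proof}
\emph{The centre.} Let $u_i=X_i/\|X_i\|$ and $w_i=1/(2+2\|X_i\|)$. For $\|\nu\|\le1$,
\[
\|X_i-\nu\|-\|X_i\|+\ip{u_i}{\nu}=\|X_i-\nu\|-\ip{u_i}{X_i-\nu}\ge w_i\big(\|\nu\|^2-\ip{u_i}{\nu}^2\big).
\]
The operator $\E(w_1u_1\otimes u_1)$ has trace $\E w_1$ and rank greater than one, so its norm is less than $\E w_1$. Consider the average criterion that defines $\wmu$, computed on the modified data, minus its value at $0$. By the law of large numbers in $\cF$, with probability tending to one it is at least
\[
c\|\nu\|^2-\Big(\Big\|\frac1n\sum_iu_i\Big\|+\frac{2m_n}n\Big)\|\nu\|\qquad\text{for all }\|\nu\|\le1 .
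\]
The criterion is convex and $\E u_1=0$, so \eqref{eq:small} gives $\|\wmu\|=O_\Prob(r_n/p)$.

\emph{The sign operator.} The unit vectors in the directions of $x-\nu$ and $x$ differ by at most $2\|\nu\|/\|x\|$, and $\E\|X\|^{-1}=\E S^{-1}\,\E\|Z\|^{-1}<\infty$. Therefore $\Xi=\wGS-\GS$ satisfies
\[
\hs\Xi\le\Big\|\frac1n\sum_iu_i\otimes u_i-\GS\Big\|_{\cF}+\frac{4\|\wmu\|}n\sum_i\frac1{\|X_i\|}+\frac{2m_n}n=O_\Prob(r_n/p)=o_\Prob(\lambda_p/p).
\]
By sign symmetry of the coordinates of $Z$, the operator $\GS$ is diagonal in the basis $\{\phi_j\}$. Writing $\|Z\|^{-2}=\int_0^\infty e^{-t\|Z\|^2}dt$, we obtain
\begin{equation}\label{eq:G}
\GS\phi_j=G(\lambda_j)\phi_j,\qquad G(x)=\int_0^\infty\frac{x}{1+2tx}\,\E e^{-t\|Z\|^2}\,dt .
\end{equation}
In finite dimension, this representation is due to \citet{DTV}. We have $G(0)=0$, and on $[0,\lambda_1]$ the derivative $G'$ lies between $a_1=G'(\lambda_1)>0$ and $a_2=\E\|Z\|^{-2}<\infty$. In particular, $a_1\Gamma\le\GS\le a_2\Gamma$.

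\emph{Admissibility.} Let $\Pi$ be the orthogonal projection on $V=\wV$. By Weyl's inequality, for unit vectors $u$,
\[
\ip{u}{\GS u}\ge G(\lambda_p)-2\|\Xi\|\ \text{ on }V,\qquad
\ip{u}{\GS u}\le G(\lambda_{p+1})+2\|\Xi\|\ \text{ on }V^\perp .
\]
So, with probability tending to one, the first two conditions in \eqref{eq:adm} hold with $c_0=a_1/(2a_2)$. The entries of $\Pi\Gamma-\Gamma\Pi$ are $(\lambda_l-\lambda_j)\ip{\phi_j}{\Pi\phi_l}$, and $\Pi$ commutes with $\wGS$. Hence
\[
a_1\hs{\Pi\Gamma-\Gamma\Pi}\le\hs{\Pi\GS-\GS\Pi}\le2\hs\Xi .
\]
Since $T-\Pi=\Gamma_V^{-1}(\Pi\Gamma-\Gamma\Pi)(I-\Pi)$, we get $\|T-\Pi\|=o_\Prob(1)$, which gives the third condition.

\emph{The approximation error.} For $j\le k=k(p)$,
\[
\big(G(\lambda_j)I-\wGS\big)(I-\Pi)\phi_j=-(I-\Pi)\,\Xi\,\phi_j .
\]
On $V^\perp$, the operator $G(\lambda_j)I-\wGS$ is bounded below by $a_1\lambda_p/p-\|\Xi\|$. With probability tending to one this is at least $a_1\lambda_p/(2p)$. Summing squares over $j\le k$, we obtain
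\[
\hs{(I-\Pi)\Pi_k}\le\frac{2p\hs\Xi}{a_1\lambda_p}=O_\Prob(r_n/\lambda_p).
\]
Projecting $\theta_0$ first on $\cC_k$ and then on $\cC_V$ shows that $\delta_V\le\delta_k+2M\|(I-\Pi)\Pi_k\|$.
\end{proof}

Because $\wV$ depends on the sample, so does the comparison point $\theta_{\wV}$. We therefore need an empirical process bound that is uniform in both the comparison point and the increment. Let $\omega_n=N_p/\sqrt n$, so that $\omega_n\le r_n$, and consider the non--random classes $\cG(r)=\{g_\theta:\tn\theta\le r\}$. Put
\[
\Phi(h,w,\sigma)=\rho\Big(\frac{\sigma_0\epsilon+w-h}\sigma\Big)-\rho\Big(\frac{\sigma_0\epsilon+w}\sigma\Big).
\]
Let $\Delta(r,\eta)$ be the supremum of $|(P_n-P)\Phi(h,w,\sigma)|$ over $h\in\cG(r)$, $w\in\cG(\eta)$ and $\sigma\in\Sigma$.

\begin{lemma}\label{lem:emp}
Let $r>0$ and $\eta\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $\chi:\R\to\R$ is $1$--Lipschitz, then $\E\sup_{h\in\cG(r)}|(P_n-P)\chi(h)|\le Cr\omega_n$.
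\item $\E\Delta(r,\eta)\le C(r+\eta)\omega_n$.
\item If $\E S^6<\infty$, then $\E\Delta(r,\eta)\le Cr(\omega_n+\eta\,\omega_n^{1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity, all suprema may be taken over countable dense sets. Let $Y=D^{-1/2}Z$ and
\[
F=\big(1,\ S^2,\ SY,\ S^2\{Y\otimes Y-\E(Y\otimes Y)\}\big)\in\R^2\times\cH\times\cF .
\]
The Gaussian element $Y$ has $\E\|Y\|^2\le N_p$, so $\E\|F\|^2\le CN_p^2$. The variable $g_\theta$ is the inner product of $F$ with $(a,\tr A,D^{1/2}\beta,D^{1/2}\Up D^{1/2})$. If $S$ is constant, we replace the first two entries of this vector by $a+\tr A$ and $0$. By Lemma \ref{lem:norms}(a), the vector has norm at most $C\tn\theta$. Consequently,
\begin{equation}\label{eq:rad}
\sup_{h\in\cG(r)}|h(X_i)|\le Cr\|F_i\|,\qquad
\E\sup_{h\in\cG(r)}\Big|\frac1n\sum_i\varsigma_ih(X_i)\Big|\le Cr\omega_n .
\end{equation}
Symmetrization and \ref{F3}, applied to $\pm(\chi-\chi(0))$, give (a).

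For $t\in(0,\infty]$, let $\bar h$ be $h$ clipped to $[-rt,rt]$. The function $\psi$ is bounded, and both $\psi(u)$ and $u\psi(u)$ are Lipschitz. So, for $\sigma\in\Sigma$,
\[
|\partial_h\Phi|\le C,\qquad|\partial_w\Phi|\le C\min(1,|h|),\qquad|\partial_\sigma\Phi|\le C|h| .
\]
Hence the value of $\pm\Phi(\bar h,w,\sigma)$ at the $i$th observation satisfies the hypothesis of \ref{F3} with
\[
\varphi_i(h,w,\sigma)=C\big(h(X_i),\ \min(1,rt)\,w(X_i),\ r\|F_i\|\,\sigma\big).
\]
The class contains the zero function, so symmetrization, \ref{F3} and \eqref{eq:rad} yield
\[
\E\sup|(P_n-P)\Phi(\bar h,w,\sigma)|\le C\{r+\min(1,rt)\,\eta\}\,\omega_n .
\]
The choice $t=\infty$ proves (b).

For (c), clipping changes $\Phi$ by at most $C(|h|-rt)_+$. By Lemma \ref{lem:norms}(b), $P(|h|-rt)_+\le\|h\|_3^3/(rt)^2\le Cr/t^2$. Together with (a), this gives
\[
\E\sup_{h\in\cG(r)}(P_n+P)(|h|-rt)_+\le Cr(\omega_n+t^{-2}).
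\]
Thus $\E\Delta(r,\eta)\le Cr(\omega_n+t\eta\,\omega_n+t^{-2})$. Take $t=\omega_n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $V=\wV$. The fitted functions are all the polynomials of degree at most two in $\Pi x$, whichever centre is used. We parametrize them as $g_\theta$, $\theta\in\cC_V$, and call $\widetilde\theta=(\widetilde\alpha,\widetilde\beta,\widetilde\Up)$ the estimator in this parametrization. Then
\begin{equation}\label{eq:recentre}
\wth=\big(g_{\widetilde\theta}(\wmu),\ \widetilde\beta+2\widetilde\Up\wmu,\ \widetilde\Up\big),
\qquad\text{so}\qquad \|\wth-\widetilde\theta\|=\|\widetilde\theta\|\,O_\Prob(r_n/p).
\end{equation}

Let $\bar\delta=\delta_{k(p)}+Kr_n/\lambda_p$. We argue on the event that $V$ is admissible and $\delta_V\le\bar\delta$. By Lemma \ref{lem:pca}, its probability is eventually as close to one as we wish if $K$ is large. Put $w=g_{\theta_0}-g_{\theta_V}$, and $h=g_\theta-g_{\theta_V}$ for $\theta\in\cC_V$. Lemma \ref{lem:dec} gives
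\[
w\in\cG(\eta)\ \text{ with }\ \eta=C\lambda_p^{1/2}\bar\delta\to0,\qquad
h\in\cG(C\|h\|_2),\qquad\|U\|_2\le C\lambda_p\bar\delta .
\]
For $\rho\in\{\rho_0,\rho_1\}$, let $L_n(\theta,\sigma)$ be the average loss on the modified data and $L(\theta,\sigma)$ the expected loss. The replacements change the average by at most $m_n/n$.

\emph{Step 1: candidates with $\|h\|_2\le p$.} Here $h-w\in\cG(Cp)$. Uniformly over these $\theta$ and $\sigma\in\Sigma$,
\begin{equation}\label{eq:ulln}
|L_n(\theta,\sigma)-L(\theta,\sigma)|\le\frac{m_n}n+\Delta(Cp,0)+\sup_{\sigma\in\Sigma}|(P_n-P)\rho(\sigma_0\epsilon/\sigma)|=o_\Prob(1).
\end{equation}
We used Lemma \ref{lem:emp}(b), \eqref{eq:small} and the uniform law of large numbers on the compact set $\Sigma$.

\emph{Step 2: candidates with $\|h\|_2>p$.} We use a small--ball argument in the style of \citet{Men}. Let $h'=ph/\|h\|_2\in\cG(Cp)$, with parameters $a$, $\beta$ and $A$ as in Lemma \ref{lem:norms}, and let $H^2=\E(h'^2\mid S)$. The rank of $A$ is at most $p$, so $|\tr A|\le p^{1/2}\hs A$. Then \eqref{eq:second} gives
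\[
\hs A\le H/S^2,\qquad\|\Gamma^{1/2}\beta\|\le H/S,\qquad|a|\le(1+p^{1/2})H .
\]
Hence $p=\|h'\|_2\le Cp^{1/2}(1+S^{-2})H$. For fixed $u>0$, \ref{F1} yields
\[
P(|h'|\le u+1)\le\E\min\big\{1,\ C(u+1)^{1/2}(1+S^{-2})^{1/2}p^{-1/4}\big\}\to0 .
\]
Apply Lemma \ref{lem:emp}(a) to a $1$--Lipschitz function lying between the indicators of $[-u,u]$ and $[-u-1,u+1]$. Since $|h|\ge|h'|$ and $p\,\omega_n\to0$, we get $P_n(|h|\le u)=o_\Prob(1)$, uniformly in $h$. The same lemma gives $P_n|w|=o_\Prob(1)$.

An unmodified observation has loss $1$ if $|h|>u$, $|w|\le1$ and $\sigma_0|\epsilon|\le u-1-2c_\rho\sigma_0$. As $u$ is arbitrary,
\begin{equation}\label{eq:far}
\inf\{L_n(\theta,\sigma):\ \theta\in\cC_V,\ \|h\|_2>p,\ \sigma\in\Sigma\}\ge1-o_\Prob(1).
\end{equation}

\emph{Step 3: the scale and preliminary consistency.} We have $L(\theta,\sigma)\ge R_\sigma(0)$ for all $\theta$, and $L(\theta_V,\sigma)\le R_\sigma(0)+C\eta$. By \eqref{eq:ulln} and \eqref{eq:far}, uniformly on $\Sigma$,
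\[
\inf_{\theta\in\cC_V}L_n(\theta,\sigma)=R_\sigma(0)+o_\Prob(1).
\]
For $\rho=\rho_0$, the limit decreases strictly in $\sigma$ and equals $b$ at $\sigma_0$. Also $L_n$ is non--increasing in $\sigma$, and $p^2/n\to0$. It follows that $\wsi\to\sigma_0$ in probability.

Now take $\rho=\rho_1$. Since $\sup_{\sigma\in\Sigma}R_\sigma(0)<1$, \eqref{eq:far} confines the minimization to the compact set $\{\|h\|_2\le p\}$, with probability tending to one. So $\widetilde\theta$ exists, and \eqref{eq:ulln} gives $L(\widetilde\theta,\wsi)-L(\theta_V,\wsi)\le o_\Prob(1)$. By Lemma \ref{lem:curv}, $\widetilde r=\|g_{\widetilde\theta}-g_{\theta_V}\|_2$ tends to zero in probability.

\emph{Step 4: the rate.} We conclude by a standard peeling argument. Put
\[
\zeta=r_n+\lambda_p\bar\delta+(\eta\,\omega_n)^{1/2}\ \text{ in case (a)},\qquad
\zeta=r_n+\lambda_p\bar\delta\ \text{ in case (b)}.
\]
In both cases, Lemma \ref{lem:emp} gives $\E\Delta(Cr,\eta)\le Cr\zeta$ for all $r\ge\zeta$. In case (b), this is because $\omega_n\le\lambda_p$ for large $n$, so that $\eta\,\omega_n^{1/2}\le C\lambda_p\bar\delta$.

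When $\widetilde r\le1$ and $\wsi\in\Sigma$, the inequality $L_n(\widetilde\theta,\wsi)\le L_n(\theta_V,\wsi)$ and Lemma \ref{lem:curv} imply
\[
c\,\widetilde r^{\,2}\le C\zeta\,\widetilde r+2m_n/n+\Delta(C\widetilde r,\eta).
\]
Here $m_n/n\le\zeta^2$. If $2^j\zeta<\widetilde r\le2^{j+1}\zeta$ and $j$ exceeds a fixed constant, then $\Delta(C2^{j+1}\zeta,\eta)\ge c\,4^j\zeta^2$. By Markov's inequality, this has probability at most $C2^{-j}$. Summing over $j$, we get $\widetilde r=O_\Prob(\zeta)$.

Lemma \ref{lem:dec}(a) and (c) now give
\[
\|\widetilde\theta-\theta_0\|\le C\widetilde r/\lambda_p+C\bar\delta=O_\Prob(\zeta/\lambda_p).
\]
Together with \eqref{eq:recentre}, this proves (b). For (a), note in addition that $(\eta\,\omega_n)^{1/2}/\lambda_p\le C(\bar\delta+r_n\lambda_p^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(a) Here $\kappa_p$ is bounded and $N_p\asymp p$. Also $k(p)\asymp p$, since $\lambda_j\ge2\lambda_p$ for $j\le cp$. The conditions on $p_n$ and $m_n$ give $r_n/\lambda_p\asymp p^{\gamma+1}/\sqrt n\asymp p^{-s}$, and $\delta_{k(p)}\le Cp^{-s}$. Apply Theorem \ref{thm:rate}(b).

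(b) Let $p=\lceil n^{1/(2s+2\gamma+2)}\rceil$ and $d=p(p-1)/2$. For $z\in\{0,1\}^d$, put $\theta_z=(0,0,\Up_z)$ with
\[
\Up_z=c_*\,p^{-s-1}\sum_{p<j<l\le2p}z_{jl}\,(\phi_j\otimes\phi_l+\phi_l\otimes\phi_j).
\]
Then $\theta_z\in\cC_{2p}$ and $\|\theta_z\|\le c_*p^{-s}$, so $\theta_z\in\Theta_s(M)$ if $c_*\le2^{-s}M$. By \eqref{eq:second}, the Kullback--Leibler divergence of the sample law under $\theta_z$ from that under the zero parameter is
\[
\frac{n\|g_{\theta_z}\|_2^2}{2\sigma_0^2}\le Cc_*^2\,n\lambda_p^2\,p^{-2s}\le Cc_*^2\,d .
\]
For large $n$, the Varshamov--Gilbert bound provides $z^{(0)}=0,z^{(1)},\dots,z^{(J)}$, with $J\ge2^{d/8}$ and mutual Hamming distances at least $d/8$. The corresponding operators are at least $c\,c_*p^{-s}$ apart. For $c_*$ small, all the divergences are at most $(\log J)/16$. Under these two conditions, Theorem 2.5 of \citet{Tsy} states that any estimator misses one of the hypotheses by at least half the separation, with probability bounded away from zero.
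\end{proof}

\end{document}
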